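\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rcu}{\mathrm{rcu}}
\newcommand{\NS}{N^*_{\mathrm S}}
\newcommand{\NB}{N^*_{\mathrm B}}
\allowdisplaybreaks
\begin{document}
\title{What the Contents of Bursty Feedback Are Worth\\ on the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable-length bursty-feedback (VLBF) code may feed back all of its channel outputs at $L$ scheduled times. A variable-length stop-feedback (VLSF) code feeds back only the decision to stop. We study the gap $G$ between the optimal expected decoding times of the two classes over the binary symmetric channel, for a fixed $L\ge3$. Let $M$ be the number of messages, $C$ the capacity, $\epsilon$ the error probability, $n=\frac{\log M}{C}$, and $\gamma=\log\frac1\epsilon$. For $\log n\le\gamma\le n^{1/4}$, we prove that
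\[
G=(1+o(1))\frac{\log n}{4C\sqrt{\log_{(L-1)}\gamma\,\log_{(L-2)}\gamma}},
\]
where $\log_{(k)}$ is the $k$-fold logarithm. In this range, unlimited-rate bursts save an unbounded number of channel uses, but no code makes them save more than $o(\log n)$. For $\gamma=n^\alpha$, we show that $G=n^{2\alpha-1/2+o(1)}$ if $\frac14<\alpha<\frac12$, and that $G=\Theta(n^\alpha)$ if $\frac12<\alpha<1$. Below $\alpha=\frac12$, the gain comes from a transmitter that vetoes a decoding attempt which it expects to fail. The converse is a non-asymptotic bound that depends on the time elapsed since the previous burst.
\end{abstract}

\section{Introduction}
Feedback leaves the capacity of a memoryless channel unchanged \cite{shannon}, but it shortens the time needed to reach a given reliability. When every output is fed back, the saving is well understood. Burnashev \cite{burnashev} finds the error exponent of variable-length feedback (VLF) codes, and Yamamoto and Itoh \cite{yi} attain it by following each communication phase with a confirmation phase. Polyanskiy \emph{et al.} \cite{ppv11} give non-asymptotic bounds and single out variable-length stop-feedback (VLSF) codes, whose inputs do not depend on the outputs. Truong and Tan \cite{tt} treat moderate deviations. Yavas \cite{yavas26} proves a converse that matches the second-order term achieved by Yavas and Tan \cite{yt}.

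Less is known when feedback arrives only $L$ times. Vakilinia \emph{et al.} \cite{vak} optimize the feedback schedule under a Gaussian approximation. Yavas \emph{et al.} \cite{yke} show that VLSF codes achieve a second-order term involving a nested logarithm, and they give a converse in terms of a sequential hypothesis test. Sun \emph{et al.} \cite{sun} improve the achievability bound by using maximum likelihood decoding at the last attempt. \"Ostman \cite{ostman} computes converse bounds for short stop-feedback codes. With richer feedback, three instances suffice for Burnashev's exponent \cite{lj}.

Chen, Yavas, and Kostina \cite{cyk} define variable-length bursty-feedback (VLBF) codes, which have $L$ feedback instances of unlimited rate, and analyze a code of Yamamoto--Itoh type. Over the binary symmetric channel (BSC), their bound beats the VLSF bound with the same $L$ at short blocklengths, but it can fall behind at longer ones. They remark that their code might use its bursts better, and they ask for a converse that exploits the finiteness of $L$. Since their comparison is between two achievability bounds, it leaves open how much the \emph{best} VLBF code gains over the \emph{best} VLSF code.

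In this work, we determine that gain for the BSC, a fixed $L\ge3$, and the error probabilities in Table~\ref{tab}. In the first row, both optimal decoding times exceed $\frac{\log M}{C}$ by more than $\sqrt{\log M}$, yet they differ by only $o(\log\log M)$, and we find the difference up to a factor $1+o(1)$. We know of no earlier result that gives its order, or shows that it is unbounded, in the first two rows. The third row is included to complete the picture; its VLBF half follows from \cite{yavas26,cyk}. We also show that in the first two rows, the code of \cite{cyk} is eventually worse than the best VLSF code, however its parameters are chosen.

\begin{table}[!htbp]
\centering
\caption{The saving $G$ in expected decoding time (Theorem~\ref{thm:main}). Here $n=\frac{\log M}{C}$, $\gamma=\log\frac1\epsilon$, and $\ell_j=\log_{(L-j)}\gamma$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
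\begin{tabular}{|c|c|c|}
\hline
Range & $G$ & Use of the feedback\\ \hline
$\log n\le\gamma\le n^{1/4}$ & $(1+o(1))\log n/(4C\sqrt{\ell_1\ell_2})$ & veto\\ \hline
$n^{1/4}\le\gamma\le\sqrt n/\log^2n$ & $\Theta\big((\log n+\gamma^2/\sqrt{n\ell_2})/\sqrt{\ell_1\ell_2}\big)$ & veto, with a decoding margin\\ \hline
$\sqrt{n\log n}\ll\gamma\ll n$ & $(1+o(1))(1/C-1/C_1)\gamma$ & confirmation\\ \hline
\end{tabular}
\end{table}

Several of our tools have earlier sources. A veto is a special word that is sent only on rare occasions, an idea found in the work of Kudryashov \cite{kud} and Borade \emph{et al.} \cite{bnz}. Decoding with a margin is due to Forney \cite{forney}. Our converse applies positive definiteness, as in Delsarte's method \cite{delsarte}, to the decoding regions. It holds for every code, whereas the errors-and-erasures converse of Hayashi and Tan \cite{ht} concerns a random ensemble. The analysis of the schedule builds on \cite{vak,yke}.

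Section~\ref{sec:prob} defines the problem. Section~\ref{sec:bounds} proves the non-asymptotic bounds, and Section~\ref{sec:gap} evaluates them to obtain Table~\ref{tab}.

\section{Problem Statement}\label{sec:prob}
\subsection{Notation}
Logarithms are natural, $\log_{(k)}$ is the $k$-fold logarithm, and $[M]=\{1,\dots,M\}$. The standard Gaussian density and tail are $\phi$ and $Q$. The letters $c$ and $K$ denote positive constants that depend only on the channel and $L$ and may change between occurrences. We write $f\sim g$ if $f/g\to1$, and $f\ll g$ if $f/g\to0$.

\subsection{Channel Model}
The channel is BSC($p$) with $0<p<\frac12$. Let $\bar p=1-p$ and
\[
\lambda=\log\frac{\bar p}{p},\qquad C=\log2+p\log p+\bar p\log\bar p,\qquad C_1=(1-2p)\lambda.
\]
For $M$ messages and error probability $\epsilon$, let
\[
n=\frac{\log M}{C},\qquad\gamma=\log\frac1\epsilon,\qquad s=\sqrt{np\bar p},\qquad\sigma=\frac{\lambda s}{C}.
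\]
Denote by $S_t$ the number of bit flips in the first $t$ channel uses, and define
\[
b_t(w)=\Prob{S_t=w},\quad q(t,w)=\Prob{S_t>w},\quad\Lambda(t,w)=M2^{-t}\binom tw,\quad\bar\Lambda(t,w)=\sum_{i\le w}\Lambda(t,i).
\]
Direct substitution gives
\begin{align}
\Lambda(t,w)=b_t(w)\exp\{\lambda(w-pt)-C(t-n)\}.\label{eq:id}
\end{align}
We use the random-coding union bound \cite[Th.~33]{ppv10} in the form $\rcu(t)=\E{\min\{1,\bar\Lambda(t,S_t)\}}$. It bounds the error probability of minimum-distance decoding for a uniformly random codebook of length $t$.

\subsection{VLBF and VLSF Codes}
\begin{definition}[\cite{cyk}]
A VLBF code has deterministic times $0=n_0<n_1<\dots<n_L$ and finite common randomness $U$, independent of the equiprobable message $W\in[M]$. For $n_{j-1}<t\le n_j$, the input $X_t$ is a function of $(U,W,Y^{n_{j-1}})$. The receiver stops at a stopping time $\tau\in\{n_1,\dots,n_L\}$ of its observations and outputs a function $\hat W$ of $(U,Y^\tau)$. The code is a VLSF code if every input is a function of $(U,W)$ alone.
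\end{definition}

Let $\NB$ and $\NS$ be the infima of $\E\tau$ over VLBF and VLSF codes with $L$ times, $M$ messages, and $\mathbb P[\hat W\ne W]\le\epsilon$. Each class optimizes its own schedule. Our subject is
\[
G\triangleq\NS-\NB\ge0.
\]

For the analysis, the encoder keeps running after $\tau$ and sends zeros after $n_L$. Let $\mc C_t=\{\tau\le t,\hat W=W\}$. Given $(U,W)$, the output determines the noise, and given $U$, each output is decoded to at most one message. Hence $\Prob{\mc C_t,S_t=w}\le2^tp^w\bar p^{\,t-w}/M$. Summing a geometric series gives the classical packing inequality: for every real $w$,
\begin{align}
\Prob{\mc C_t,\,S_t\ge w}\le K\exp\{C(t-n)-\lambda(w-pt)\}.\label{eq:pack}
\end{align}

\section{Non-Asymptotic Bounds for VLBF and VLSF Codes}\label{sec:bounds}
\subsection{Converse}
Inequality \eqref{eq:pack} treats all kinds of feedback alike. To tell them apart, we perturb the outputs received since the encoder last learned anything.

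Let $\mathsf A$ be the transition matrix on $\{0,1\}^d$ that flips one uniformly chosen coordinate. For $r>0$, define
\[
\mathsf H=\frac1r\int_r^{2r}e^{-x}e^{x\mathsf A}\,dx.
\]
This matrix is symmetric, stochastic, and positive definite. Let $\kappa(i,i')$ be the probability that it moves a word of weight $i$ to weight $i'$. For a nonempty $I\subseteq\{0,\dots,d\}$, put
\[
\Gamma=\min_{\substack{i\in I,\ 0\le i'\le d\\|i'-i|\le13r}}\frac{b_d(i')}{b_d(i)\kappa(i,i')},\qquad
\eta=\max_{i\in I}\Big(\kappa(i,i)+\sum_{i':\,|i'-i|>13r}\kappa(i,i')\Big).
\]

\begin{theorem}\label{thm:conv}
Consider a VLBF code with $t=n_j$ and $d=n_j-n_{j-1}$, or a VLSF code with any $t$ and $d=t$. For $0\le w\le t$, let $a_w=\Prob{\mc C_t,\,S_t-S_{t-d}\in I\mid S_t=w}$. Then
\begin{align}
e_w\triangleq\Prob{\tau\le t,\ \hat W\ne W,\ S_t\le w+13r}\ge\Gamma\,b_t(w)\,a_w\big(a_w\Lambda(t,w)-\eta\big),\label{eq:conv}
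\end{align}
and therefore
\begin{align}
a_w\le\frac{\eta}{\Lambda(t,w)}+\sqrt{\frac{e_w}{\Gamma b_t(w)\Lambda(t,w)}}.\label{eq:aw}
\end{align}
If the error probability is at most $\epsilon$, and $\bar a_w$ denotes the right side of \eqref{eq:aw} with $\epsilon$ in place of $e_w$, then
\begin{align}
\Prob{\tau>t}\ge\sum_wb_t(w)\max\{0,1-\bar a_w\}-\Prob{S_d\notin I}-\epsilon.\label{eq:tail}
\end{align}
\end{theorem}
Substituting \eqref{eq:tail} into $\E\tau=n_1+\sum_{j<L}(n_{j+1}-n_j)\Prob{\tau>n_j}$ gives a lower bound on the expected decoding time for each schedule.

\begin{IEEEproof}
Fix $U=u$ and $Y^{t-d}=y'$. For each message $m$, these determine the number $k_m$ of flips so far and the next $d$ inputs $x_m$. Let $i_m=w-k_m$, and consider only messages with $i_m\in I$. Let $\mc D_m$ be the set of $y\in\{0,1\}^d$ at distance $i_m$ from $x_m$ such that the receiver, on seeing $(y',y)$, has stopped by time $t$ with output $m$. These sets are disjoint. Denote their union by $\mc D$, and let $\mc E_m$ consist of the $y\in\mc D\setminus\mc D_m$ whose distance from $x_m$ is within $13r$ of $i_m$.

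The matrix $\mathsf H$ is positive definite and fixes constant vectors, so $\langle1_{\mc D},\mathsf H1_{\mc D}\rangle\ge2^{-d}|\mc D|^2$. From any point of $\mc D_m$, it moves to $\mc D\setminus\mc E_m$ with probability at most $\eta$. Thus
\begin{align}
\sum_m\langle1_{\mc E_m},\mathsf H1_{\mc D_m}\rangle\ge2^{-d}|\mc D|^2-\eta|\mc D|.\label{eq:psd}
\end{align}
Let $y\in\mc E_m$ be at distance $i'$ from $x_m$. Enlarging $\mc D_m$ to the whole sphere of radius $i_m$ gives
\[
(\mathsf H1_{\mc D_m})(y)\le\frac{\binom d{i_m}}{\binom d{i'}}\kappa(i_m,i')\le\frac{e^{-\lambda(i'-i_m)}}{\Gamma}
=\frac{\Prob{Y^t=(y',y)\mid U=u,W=m}}{\Gamma p^w\bar p^{\,t-w}}.
\]
If $m$ is sent and this output is received, then the event that defines $e_w$ occurs. By \eqref{eq:psd},
\[
e_w\ge\frac{\Gamma p^w\bar p^{\,t-w}}{M}\,\mathbb E_U\sum_{y'}\big(2^{-d}|\mc D|^2-\eta|\mc D|\big).
\]
We have $\mathbb E_U\sum_{y'}|\mc D|=a_wM\binom tw$. The Cauchy--Schwarz inequality over $U$ and the $2^{t-d}$ prefixes now gives \eqref{eq:conv}. Solving the quadratic inequality gives \eqref{eq:aw}. Finally, \eqref{eq:tail} follows from $\Prob{\tau\le t}\le\epsilon+\Prob{S_d\notin I}+\sum_wb_t(w)a_w$.
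\end{IEEEproof}

\begin{lemma}\label{lem:ker}
If $1\le r\le cd$, $1\le\Delta\le cd$, and $I=\{i:|i-pd|\le\Delta\}$, then
\[
\eta\le3e^{-cr},\qquad\Gamma\ge c\,r\exp\{-Kr(r+\Delta)/d\}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\mathsf H=\E{\mathsf A^F}$, where $F$ is Poisson with a mean drawn uniformly from $[r,2r]$. Then $\Prob{F=k}\le1/r$ for every $k$, and $\Prob{F>13r}\le e^{-26r}\E{e^{2F}}\le e^{-13r}$.

Let $\beta=(1-2p)/4$ and start the walk $\mathsf A$ from a weight in $I$. For small $c$, each of its first $13r$ steps raises the weight with conditional probability at least $\frac12+\beta$. Within these steps, comparison with a biased walk and Hoeffding's inequality show that a weight recurs after $k$ steps with probability at most $e^{-2\beta^2k}$. Each weight is therefore visited at most $K$ times in expectation. Consequently,
\[
\kappa(i,i')\le K/r+e^{-13r},\qquad\eta\le\E{e^{-2\beta^2F}}+2e^{-13r}\le3e^{-cr}.
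\]
For $|k-pd|\le pd/2$, the ratio $\frac{b_d(k+1)}{b_d(k)}=\frac{(d-k)p}{(k+1)\bar p}$ has logarithm $O((|k-pd|+1)/d)$. Multiplying at most $13r$ such ratios gives the bound on $\Gamma$.
\end{IEEEproof}

The factor $r$ in the bound on $\Gamma$ is what separates the two classes. It can be as large as about $\sqrt d$ at no cost in the exponent. For VLSF codes $d\approx n$, whereas good VLBF schedules will have $d\approx\sqrt n$ at the intermediate attempts.

\subsection{Achievability}
\begin{theorem}\label{thm:ach}
Fix positive integers $t_1<\dots<t_L$ and integers $w_1,\dots,w_{L-1}$.

(a) There is a VLSF code with $n_j=t_j$ such that
\begin{align}
\Prob{\tau>n_j}&\le q(t_j,w_j)+\bar\Lambda(t_j,w_j),\qquad j<L,\label{eq:a1}\\
\Prob{\hat W\ne W}&\le\sum_{j<L}q(t_j,w_j)\bar\Lambda(t_j,w_j)+\rcu(t_L).\label{eq:a2}
\end{align}

(b) Let $L\ge3$. Fix integers $v$, $w^+\ge w_2$, and $1\le\nu\le t_2-t_1$, and let $\rho=e^{-\nu(1-2p)^2/8}$. There is a VLBF code with $n_1=t_1$, $n_2=t_2$, and $n_j=t_j+\nu$ for $j\ge3$ that satisfies \eqref{eq:a1} and \eqref{eq:a2} with two changes. For $j=2$, the right side of \eqref{eq:a1} becomes
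\begin{align}
q(t_2,w_2)+\Prob{S_{t_1}>v,\,S_{t_2}\le w_2}+\rho+\bar\Lambda(t_2,w^+),\label{eq:b1}
\end{align}
and the term $j=2$ in \eqref{eq:a2} becomes
\begin{align}
\big(\Prob{S_{t_1}\le v,\,S_{t_2}>w^+}+\rho\big)\bar\Lambda(t_2,w_2).\label{eq:b2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $U$ be a uniformly random codebook. In both codes, the codewords of the wrong messages are independent of the true codeword, the noise, and the output. On any fixed $t$ coordinates, one of them lies within distance $w$ of the output with conditional probability at most $\bar\Lambda(t,w)$.

\emph{Part (a):} At time $t_j$, $j<L$, the receiver stops if exactly one codeword is within distance $w_j$ of the output. At time $t_L$, it chooses a nearest codeword. Continuing past $t_j$ requires $S_{t_j}>w_j$ or a wrong codeword within distance $w_j$. An error at $t_j$ requires both.

\emph{Part (b):} The first attempt is unchanged, and the first burst reveals $S_{t_1}$ to the transmitter. If $S_{t_1}>v$, the transmitter \emph{vetoes} the second attempt: it replaces its next $\nu$ code symbols by zeros and then resumes its codeword. The receiver detects a veto if the fraction of ones in these $\nu$ outputs is below $\frac14+\frac p2$. Without a veto, these outputs are uniformly distributed. By Hoeffding's inequality, a miss and a false alarm each have probability at most $\rho$.

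At time $t_2$, the receiver stops if it detects no veto, one codeword is within distance $w_2$, and all others are farther than $w^+$. The union bound gives \eqref{eq:b1}. An error at $t_2$ requires a wrong codeword within distance $w_2$, together with either a missed veto or the event $\{S_{t_1}\le v,S_{t_2}>w^+\}$. This gives \eqref{eq:b2}. At later attempts, the receiver deletes the $\nu$ coordinates and proceeds as in (a).
\end{IEEEproof}

\section{Asymptotic Evaluation over the BSC}\label{sec:gap}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $p\in(0,\frac12)$ and $L\ge3$. Let $M\to\infty$, with $\epsilon$ depending on $M$, and put $\ell_j=\log_{(L-j)}\gamma$.

(a) If $\log n\le\gamma\le n^{1/4}$, then
\[
G=(1+o(1))\frac{\log n}{4C\sqrt{\ell_1\ell_2}}.
\]

(b) If $\log n\le\gamma\le\sqrt n/\log^2n$, then
\[
G=\Theta\left(\frac1{\sqrt{\ell_1\ell_2}}\Big(\log n+\frac{\gamma^2}{\sqrt{n\ell_2}}\Big)\right).
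\]

(c) If $\sqrt{n\log n}\ll\gamma\ll n$, then $G=(1+o(1))\big(\frac1C-\frac1{C_1}\big)\gamma$.
\end{theorem}

The formula in (a) can be read as follows. A good code reaches its second attempt with probability about $1/\sqrt{\ell_1\ell_2}$, and its second block has length $n^{1/2+o(1)}$. After the first burst, the transmitter knows $S_{n_2}$ to within about $n^{1/4}$ instead of $n^{1/2}$. It can therefore veto all but a fraction $n^{-1/4+o(1)}$ of the failures at the second attempt, which allows that attempt to be held $\frac{\log n}{4C}$ channel uses earlier.

The proof converts a nearly optimal code of either class into a code of the other class, so we never need expansions of $\NS$ and $\NB$ to this precision. Sections~\ref{sec:pre}--\ref{sec:ab} assume that $\log n\le\gamma\le\sqrt n/\log^2n$ and that $n$ is large.

\subsection{Binomial Estimates and the Last Attempt}\label{sec:pre}
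We use the identities
\begin{align}
q(t+1,w)-q(t,w)=p\,b_t(w),\qquad q(t,w+1)-q(t,w)=-b_t(w+1).\label{eq:diff}
\end{align}
If $t\sim n$ and $w=pt+o(n)$, then a unit change of $t$ or $w$ multiplies $b_t(w)$ by $1+o(1)$. Also $\Lambda(t,w+1)/\Lambda(t,w)\to e^\lambda$, and this ratio is larger at smaller $w$, so $\bar\Lambda(t,w)\le K\Lambda(t,w)$.

For $1\le z=O(\sqrt{\log n})$, call an integer pair $(t,w)$ \emph{near $z$} if $t=n+O(\sqrt{n\log n})$ and $w-pt=sz+O(\sqrt n/\log n)$. For such pairs, the de Moivre--Laplace estimates \cite[Ch.~VII]{feller} give
\begin{align}
q(t,w)\sim Q(z),\qquad b_t(w)\sim\phi(z)/s=\Theta\big(zQ(z)/\sqrt n\big).\label{eq:near}
\end{align}

\begin{lemma}\label{lem:shift}
Let $(t,w)$ be near $z$, and let $g=O(\gamma)$ have either sign. There is a pair $(t',w')$ near $z$ with
\[
q(t',w')\le q(t,w),\qquad\bar\Lambda(t',w')\le e^{-g}\bar\Lambda(t,w),\qquad t'-t=(1+o(1))g/C+O(1).
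\]
\end{lemma}
\begin{IEEEproof}
For integers $h,k=O(\gamma)$, \eqref{eq:diff} and \eqref{eq:near} give
\[
q(t+h,w+k)-q(t,w)=\frac{\phi(z)}{s}\big(ph-k+o(|h|+|k|)\big).
\]
Some $k=ph+o(|h|)+O(1)$ makes this nonpositive. By \eqref{eq:id}, $\log\bar\Lambda$ then changes by $-Ch+o(|h|)+O(1)$, where the last term is uniform in $h$. Choose $h=(1+o(1))g/C+O(1)$ to make the change at most $-g$.
\end{IEEEproof}

The last attempt may consume nearly all of the error budget. The next lemma identifies the part $\epsilon'$ that is left for the earlier attempts.

\begin{lemma}\label{lem:last}
For every VLBF code with error probability at most $\epsilon$, there is an integer $t_L\le n_L+O(1)$ such that
\[
Z\triangleq(t_L-n)/\sigma\in[\sqrt\gamma,3\sqrt\gamma],\qquad\epsilon'\triangleq\epsilon-\rcu(t_L)\ge e^{-3\gamma},
\]
and, for every $t\le n_L$,
\begin{align}
\Prob{\tau\le t,\ \hat W\ne W,\ S_t\le pt+s\sqrt\gamma/2}\le2\epsilon'.\label{eq:left}
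\end{align}
\end{lemma}
\begin{IEEEproof}
Let $T=n+\sigma\zeta$ be an integer with $\sqrt\gamma\le\zeta\le2\sqrt\gamma+1$. Let $w_0$ be the least $w$ with $\Lambda(T,w)\ge1$, and put $b=b_T(w_0)$. Stirling's formula and \eqref{eq:id} give
\[
w_0=pT+s\zeta+O(\gamma),\qquad b=n^{-1/2}e^{-(1+o(1))\zeta^2/2},\qquad q(T,w_0)=e^{-(1+o(1))\zeta^2/2}.
\]
Thus $b\ge e^{-3\gamma}$. Also $b=o(q(T,w_0))$, since consecutive binomial probabilities have ratio $1+o(1)$. If $n_L\le T$, then \eqref{eq:pack} and \eqref{eq:id} yield
\begin{align}
\Prob{\hat W\ne W,\ S_T>w_0}\ge q(T,w_0)-Kb.\label{eq:sp}
\end{align}
For a fixed integer $h\ge0$, let $w'=w_0+\lfloor h(p+C/\lambda)\rfloor$. By \eqref{eq:id}, $\Lambda(T+h,w')\le K$. The terms $b_{T+h}(w)\Lambda(T+h,w)$ decay geometrically as $w$ decreases from $w'$. Using \eqref{eq:diff}, we get
\begin{align}
\rcu(T+h)\le q(T+h,w')+Kb\le q(T,w_0)-(hC/\lambda-K)b\label{eq:rcu}
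\end{align}
for large $n$, with $K$ independent of $h$.

At $T=\lceil n+\sigma\sqrt\gamma\rceil$, the right side of \eqref{eq:sp} exceeds $\epsilon$. Hence $n_L>n+\sigma\sqrt\gamma$. If $n_L\ge\lceil n+2\sigma\sqrt\gamma\rceil$, take $t_L=\lceil n+2\sigma\sqrt\gamma\rceil$. Then \eqref{eq:rcu} with $h=0$ gives $\epsilon'\ge\epsilon/2$, and all claims follow.

Otherwise, take $T=n_L$ and $t_L=T+h$ for a large constant $h$. Combining \eqref{eq:sp} and \eqref{eq:rcu} gives
\[
\epsilon'\ge b+\Prob{\hat W\ne W,\ S_T\le w_0}.
\]
The event in \eqref{eq:left} is independent of $S_T-S_t$. By Chebyshev's inequality, $S_T-S_t\le p(T-t)+s\sqrt\gamma/4$ with probability at least $\frac12$. The two events together imply $S_T\le w_0$, which proves \eqref{eq:left}.
\end{IEEEproof}

\subsection{The Schedule of a Nearly Optimal Code}
For $x_1\le\dots\le x_L=Z$, define
\[
J(x)=x_1+\sum_{j<L}(x_{j+1}-x_j)Q(x_j),
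\]
and let $J^*$ be its infimum. Thus $J(x)$ is the mean of a standard Gaussian variable after it is capped at $Z$ and rounded up to the next $x_j$.

\begin{lemma}\label{lem:lad}
Let $L\ge2$ and $Z\in[\sqrt\gamma,3\sqrt\gamma]$. Then $J^*\sim\sqrt{\ell_1}$. If $J(z)\le J^*+O(\log^{-2}Z)$, then $Q(z_1)\sim1/(z_1z_2)$, and for all $j<L$,
\[
z_j\sim\sqrt{\ell_j},\qquad Q(z_j)=z_{j+1}^{-1-o(1)}.
\]
\end{lemma}
\begin{IEEEproof}
The choice $x_j=2\sqrt{\log x_{j+1}}$ gives $J^*=O(\sqrt{\ell_1})$. The rounding interpretation gives $J(z)\ge z_{j+1}Q(z_j)-1$. Downward induction from $z_L=Z$ then yields $z_j\ge(1-o(1))\sqrt{\ell_j}$. In particular, every $z_j$ tends to infinity.

\emph{One coordinate:} Suppose that $A\to\infty$, $R\ge A$, and $\log R=O(\log A)$. Let $\psi(x)=x+R(1-x/A)Q(x)$, and let $x^*>0$ solve $R\phi(x^*)=1$. Then $\psi(x^*)=x^*+(1+o(1))/x^*$. We claim that
\begin{align}
0\le x\le A,\quad\psi(x)\le\psi(x^*)+o(1/x^*)\quad\Longrightarrow\quad x^2\sim2\log R,\quad RQ(x)\sim1/x.\label{eq:one}
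\end{align}
The hypothesis gives $x\le x^*+2/x^*$ and then $RQ(x)\le2x^*$. Hence $x=x^*+y/x^*$ with $-3\log x^*\le y\le2$. In this range $RQ(x)\sim e^{-y}/x^*$, so $y+(1+o(1))e^{-y}\le1+o(1)$. This forces $y\to0$ and proves \eqref{eq:one}.

\emph{Induction:} Put $z_0=-\infty$ and $\theta=(\log Z)^{-3/4}$. Let $k$ be the largest $j\le L-1$ with $Q(z_{j-1})\ge\theta$. We show for $j=1,\dots,k$ that
\begin{align}
z_j^2\sim2\log z_{j+1},\qquad Q(z_j)\sim\frac{Q(z_{j-1})}{z_jz_{j+1}}=z_{j+1}^{-1-o(1)}.\label{eq:rec}
\end{align}
As a function of $z_j$, $J$ is a constant plus $Q(z_{j-1})\psi(z_j)$, with $A=z_{j+1}$ and $R=A/Q(z_{j-1})$. The induction hypothesis gives $\log R=\log A+O(\log z_j)$. The point $x^*$ lies in $[z_{j-1},z_{j+1}]$, because $Q(x^*)\le1/R$ and $x^*=O(\sqrt{\log A})$. Therefore
\[
\psi(z_j)\le\psi(x^*)+O(\theta^{-1}\log^{-2}Z)=\psi(x^*)+o(1/x^*).
\]
Now \eqref{eq:one} applies. It gives $z_j=O(\sqrt{\log A})$, hence $\log R\sim\log A$, and \eqref{eq:rec} follows.

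Suppose that $k\le L-2$. Then $Q(z_k)<\theta$, so $z_{k+1}\ge(\log Z)^{3/4-o(1)}$. Replace $z_{k+1}$ by $\sqrt{6\log Z}$, which lies in $[z_k,z_{k+1}/2]$. By \eqref{eq:rec}, this lowers $J$ by at least
\[
\tfrac12z_{k+1}Q(z_k)-Z^{-2}\ge c(\log Z)^{-5/4},
\]
a contradiction. Thus \eqref{eq:rec} holds for all $j<L$. It gives $z_j\sim\sqrt{\ell_j}$ and $J(z)=z_1+o(1)$.
\end{IEEEproof}

Call a VLBF code \emph{good} if its error probability is at most $\epsilon$ and $\E\tau\le\NS+1$. Codes that are within one channel use of the optimum in either class are good. For a good code, take $t_L$, $Z$, and $\epsilon'$ from Lemma~\ref{lem:last}, and let $\pi_j=\Prob{\tau>n_j}$.

\begin{lemma}\label{lem:good}
For a good code and $j<L$, the numbers $z_j=(n_j-n)/\sigma$ satisfy $z_j\sim\sqrt{\ell_j}$ and $Q(z_j)\ge1/\gamma$. Moreover, $\pi_1\sim1/\sqrt{\ell_1\ell_2}$ and $\pi_2=o(\pi_1)$.
\end{lemma}
\begin{IEEEproof}
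Choose $x$ with $J(x)\le J^*+1/n$, so that Lemma~\ref{lem:lad} applies to $x$. Use Theorem~\ref{thm:ach}(a) with last time $t_L$ and, for $j<L$,
\[
t_j=\lceil n+\sigma x_j+4\gamma/C\rceil,\qquad w_j=\lfloor pt_j+sx_j\rfloor.
\]
By \eqref{eq:id}, $\bar\Lambda(t_j,w_j)\le e^{-4\gamma}\le\epsilon'/L$, so the error probability is at most $\epsilon$. The Berry--Esseen theorem gives $q(t_j,w_j)=Q(x_j)+O(n^{-1/2}\log n)$. Hence
\begin{align}
\NS\le n+\sigma J^*+O(\gamma+\sqrt\gamma\log n)=n+\sigma\big(J^*+O(\log^{-2}n)\big).\label{eq:up}
\end{align}

For the given code, \eqref{eq:pack} and $\epsilon\le1/n$ imply
\[
\Prob{\tau>t}\ge\Prob{\lambda(S_t-pt)\ge C(t-n)+\log n}-O(1/n).
\]
Hoeffding's inequality gives $\Prob{\tau\le n-\sigma\log n}=O(1/n)$. For $t=n+\sigma y$ with $y\ge-\log n$, we have $\Prob{\tau>t}\ge Q(y)-O(n^{-1/2}\log^2n)$. This follows from the Berry--Esseen theorem if $y\le\log n$ and is trivial otherwise.

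For the moment, clip each $z_j$ to $[-\log n,Z]$ and set $z_L=Z$. The corresponding change of $\tau$ raises its mean by at most $O(1)$, since $t_L\le n_L+O(1)$. Therefore
\begin{align}
\frac{\E\tau-n}{\sigma}\ge J(z)+\sum_{j<L}\delta_j-O(1/\sigma),\qquad
\delta_j\triangleq(z_{j+1}-z_j)(\pi_j-Q(z_j))\ge-O(\log^{-2}n).\label{eq:low}
\end{align}
Here $\delta_j=0$ if $z_j$ was clipped from above. Comparing with \eqref{eq:up}, we get $J(z)\le J^*+O(\log^{-2}n)$ and $|\delta_j|=O(\log^{-2}n)$. By Lemma~\ref{lem:lad}, no $z_j$ with $j<L$ was clipped, and $\pi_j=Q(z_j)+O(\log^{-2}n)$. The claims follow because $Q(z_1)\sim1/\sqrt{\ell_1\ell_2}\ge1/\log n$ and $Q(z_2)=o(Q(z_1))$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{sec:ab}
Let $D=\sigma\sqrt{\ell_2}$, so that $n_2-n_1\sim D$ for a good code. With a sufficiently large $K$, define
\[
g^+=\tfrac14\log n+\log\log n+K\Big(\frac{\gamma^2}{D}+\gamma\sqrt{\frac{\log n}{D}}\Big).
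\]
Note that $g^+\le(\frac14+o(1))\gamma$.

\begin{lemma}\label{lem:rad}
For a good code and $j<L$, there is an integer $w_j$ such that $(n_j,w_j)$ is near $z_j$ and
\[
q(n_j,w_j)\le\pi_j,\qquad Q(z_j)\bar\Lambda(n_j,w_j)\le K\epsilon'e^{g_j}.
\]
Here $g_j=0$ if $j=1$ or the code is a VLSF code, and $g_j=g^+$ otherwise.
\end{lemma}
\begin{IEEEproof}
Write $t=n_j$ and $z=z_j$. We apply Theorem~\ref{thm:conv} and Lemma~\ref{lem:ker}. If $j=1$ or the code is a VLSF code, take $d=t$, $\Delta=2sz$, and $r=s/z$. Then $I$ contains every weight considered below. Otherwise, take
\[
d=n_j-n_{j-1}\ge(1-o(1))D,\qquad\Delta=\sqrt{d\log n},\qquad r=\sqrt{d/\log n}+K\gamma.
\]
Then $\Prob{S_d\notin I}\le2n^{-2}$. In both cases $r,\Delta=o(d)$. For $(t,w)$ near $z$, Lemma~\ref{lem:ker} and \eqref{eq:near} give
\[
\eta\le e^{-3\gamma},\qquad\Gamma b_t(w)\ge c\,Q(z)e^{-g_j}.
\]
Since $z=o(\sqrt\gamma)$ and $r\le s$, we also have $w+13r\le pt+s\sqrt\gamma/2$. Thus $e_w\le2\epsilon'$ by \eqref{eq:left}.

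Let $\Lambda_0=\epsilon'e^{g_j}/Q(z)$, which lies in $[e^{-3\gamma},1]$. Let $w'$ and $w''$ be the least weights at which $\Lambda(t,\cdot)$ reaches $\Lambda_0$ and $1$, respectively. By \eqref{eq:id}, both equal $pt+sz+O(\gamma)$. For $w'\le w<w''$, \eqref{eq:aw} gives $a_w\le K\sqrt{\Lambda_0/\Lambda(t,w)}$. These bounds decay geometrically, so their sum is $O(1)$. Applying \eqref{eq:pack} to the weights $w\ge w''$, we obtain
\[
\Prob{\mc C_t,\ S_t\ge w'}\le K\phi(z)/s+2n^{-2}.
\]
Because $Q(z)\ge1/\gamma$, both $\epsilon$ and $n^{-2}$ are $o(\phi(z)/s)$. Hence $\pi_j\ge q(t,w')-K\phi(z)/s$. By \eqref{eq:diff} and \eqref{eq:near}, some $w_j=w'+O(1)$ has the required properties.
\end{IEEEproof}

Both conversions use the following observation. Suppose that a new code has times $n_j'$ with $n_L'-n_1'=O(\sqrt{n\gamma})$, and that its stopping time satisfies $\mathbb P[\tau'>n'_j]\le\pi_j+o(1/\sqrt{n\gamma})$ for $j<L$. Summation by parts gives
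\begin{align}
\E{\tau'}\le\E\tau+\sum_{j=1}^L(n'_j-n_j)\Prob{\tau=n_j}+o(1).\label{eq:book}
\end{align}
All shifts of $n_1,\dots,n_{L-1}$ below are $O(\gamma)=o(\sigma)$, so the times stay in order.

\emph{Upper bound on $G$:} Start from a VLBF code with $\E\tau\le\NB+1$. For $j<L$, apply Lemma~\ref{lem:shift} with $g=g_j+K$ to the pair from Lemma~\ref{lem:rad}. We get a new pair $(t_j,w_j)$ near $z_j$ with
\begin{align}
q(t_j,w_j)\le\pi_j,\qquad Q(z_j)\bar\Lambda(t_j,w_j)\le\frac{\epsilon'}{2L},\qquad t_j-n_j=(1+o(1))\frac{g_j}{C}+O(1).\label{eq:new}
\end{align}
With these pairs and $t_L$, the VLSF code of Theorem~\ref{thm:ach}(a) has error probability at most $\epsilon'+\rcu(t_L)=\epsilon$. Also $\bar\Lambda(t_j,w_j)\le\gamma e^{-\gamma}=o(1/\sqrt{n\gamma})$. Since $g_1=0$ and $t_L\le n_L+O(1)$, \eqref{eq:book} and Lemma~\ref{lem:good} give
\begin{align}
G\le(1+o(1))\frac{g^+}{C\sqrt{\ell_1\ell_2}}+O(1).\label{eq:Gup}
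\end{align}

\emph{Lower bound on $G$:} Start from a VLSF code with $\E\tau\le\NS+1$. For $j\ne2$, $j<L$, choose $(t_j,w_j)$ as in \eqref{eq:new}, so that $t_j=n_j+O(1)$. We use one of two choices:
\begin{align*}
\text{(i)}\quad&g^-=\tfrac14\log n-2\log\log n,&&w^+=w_2;\\
\text{(ii)}\quad&g^-=\gamma^2/(16\lambda^2D),&&w^+=w_2+\lfloor\gamma/(2\lambda)\rfloor,\quad\text{allowed if }\gamma^2\ge32\lambda^2D\log n.
\end{align*}
Lemma~\ref{lem:shift} with $g=K-g^-$ gives a pair $(t_2,w_2)$ near $z_2$ with
\begin{align}
q(t_2,w_2)\le\pi_2,\qquad Q(z_2)\bar\Lambda(t_2,w_2)\le\frac{\epsilon'e^{g^-}}{2L},\qquad t_2-n_2=-(1+o(1))\frac{g^-}{C}.\label{eq:two}
\end{align}
Put $d=t_2-t_1\sim D$, $\Delta=\sqrt{d\log n}$, and $v=\lceil w_2-pd+\Delta\rceil$. Choose $\nu=O(g^-)=o(d)$ so that $\rho\le e^{-g^-}/n$. We claim that
\begin{align}
\Prob{S_{t_1}\le v,\ S_{t_2}>w^+}\le Q(z_2)e^{-g^-}.\label{eq:claim}
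\end{align}

Under (i), the event implies that $S_{t_2}-S_{t_1}>pd+\Delta$ or that $|S_{t_1}-(w_2-pd)|\le\Delta+1$. The first alternative has probability at most $n^{-2}$. In the second, $(t_1,S_{t_1})$ is near $z_2$, so by \eqref{eq:near} its probability is
\[
O\big(\Delta z_2Q(z_2)/\sqrt n\big)=O\big(Q(z_2)\,n^{-1/4}(\log n)^{5/4}\big).
\]
Under (ii), the event implies that $S_{t_2}-S_{t_1}\ge pd+\gamma/(4\lambda)$. By Hoeffding's inequality, this has probability at most $e^{-(2-o(1))g^-}\le e^{-g^-}/n$, since $g^-\ge2\log n$. As $Q(z_2)\ge1/\gamma$, \eqref{eq:claim} holds in both cases.

By \eqref{eq:two} and \eqref{eq:claim}, the term \eqref{eq:b2} is at most $\epsilon'/L$. The code of Theorem~\ref{thm:ach}(b) thus has error probability at most $\epsilon$. In \eqref{eq:b1}, the second term is at most $n^{-2}$ by Hoeffding's inequality, and the third is at most $1/n$. The fourth is at most $\gamma e^{-3\gamma/4}$ under (i). Under (ii), it is at most $e^{-\gamma/2+o(\gamma)}$, and $\gamma\ge n^{1/4}$. These three terms are therefore $o(1/\sqrt{n\gamma})$, and \eqref{eq:book} gives
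\[
\NB\le\NS-(1+o(1))\frac{g^-}{C}(\pi_1-\pi_2)+\nu\pi_2+O(1).
\]
Since $\pi_2=o(\pi_1)$,
\begin{align}
G\ge(1-o(1))\frac{g^-}{C\sqrt{\ell_1\ell_2}}-O(1).\label{eq:Glow}
\end{align}

\emph{Comparison of the bounds:} The $O(1)$ terms in \eqref{eq:Gup} and \eqref{eq:Glow} are negligible because $\log n/\sqrt{\ell_1\ell_2}\to\infty$. If $\gamma\le n^{1/4}$, then $g^+$ and the choice (i) of $g^-$ both equal $(\frac14+o(1))\log n$. This proves (a). In general, $g^+$ and the largest allowed $g^-$ are both $\Theta(\log n+\gamma^2/D)$. This proves (b).\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}(c)}
Now let $\sqrt{n\log n}\ll\gamma\ll n$. A code with fewer than $L$ times can be padded with unused ones.

\emph{VLSF codes:} Fix $\beta\in(0,1)$. In Theorem~\ref{thm:conv} and Lemma~\ref{lem:ker}, take $d=t=\lfloor n+(1-\beta)\gamma/C\rfloor$, $\Delta=\sqrt{t\log n}$, and $r=K\gamma$. Then $\eta\le e^{-\gamma}$. For $w\in I$, we have $\Gamma b_t(w)\ge e^{-o(\gamma)}$ and $\Lambda(t,w)=e^{-(1-\beta+o(1))\gamma}$, so $\bar a_w\le e^{-\beta\gamma/3}$. By \eqref{eq:tail}, $\Prob{\tau>t}\ge1-O(n^{-2})$, and hence $\NS\ge t-o(1)$.

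For the other direction, use Theorem~\ref{thm:ach}(a) with two times. Take $w_1=\lceil pt_1+\sqrt{t_1\log n}\,\rceil$, so that $q(t_1,w_1)\le n^{-2}$. By \eqref{eq:id}, some $t_1=n+\gamma/C+O(\sqrt{n\log n})$ makes $\bar\Lambda(t_1,w_1)\le\epsilon$. With $t_2=\lceil2n\rceil$, we have $\rcu(t_2)\le e^{-cn}$. Thus $\NS=n+(1+o(1))\gamma/C$.

\emph{VLBF codes:} By \cite[Th.~1]{yavas26}, VLF codes with expected decoding time at most $N$ satisfy
\[
\log M\le\frac{NC}{1-\epsilon}-(1+o(1))\frac{C}{C_1}\max\{\log N,\gamma\},
\]
provided that $\epsilon$ is bounded away from 1 and $\limsup\gamma/N<C_1$. Hence $\NB\ge n+(1-o(1))\gamma/C_1$.

For $L=3$, \cite[Th.~1]{cyk} gives a code with
\[
\E\tau\le n_2+(n_3-n_2)(\rcu(n_1)+\epsilon_{\mathrm I}),\qquad
\Prob{\hat W\ne W}\le\rcu(n_1)\epsilon_{\mathrm{II}}+\rcu(n_1+n_3-n_2).
\]
Here $\epsilon_{\mathrm I}$ and $\epsilon_{\mathrm{II}}$ are the error probabilities of a test between the two constant words of length $n_2-n_1$. A log-likelihood threshold of $\gamma$ gives $\epsilon_{\mathrm{II}}\le\epsilon$. By Hoeffding's inequality, $\epsilon_{\mathrm I}$ and $\rcu(n_1)$ are at most $1/n$ for some $n_2-n_1=\gamma/C_1+O(\sqrt{\gamma\log n})$ and $n_1=n+O(\sqrt{n\log n})$. Taking $n_3=\lceil3n\rceil$ shows that $\NB=n+(1+o(1))\gamma/C_1$.\hfill\IEEEQED

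\subsection{Comparison with Alternating Phases}
The code of \cite{cyk} can stop at only $\frac{L+1}{2}$ of its $L$ times, because the other bursts open confirmation phases. The veto code can stop at all $L$ of them.

\begin{corollary}
Fix an odd $L\ge3$, and let $\log n\le\gamma\le\sqrt n/\log^2n$. Every VLBF code over the BSC with error probability at most $\epsilon$ that stops only at $n_2,n_4,\dots,n_{L-1}$, or $n_L$ satisfies
\[
\E\tau\ge\NS+(1-o(1))\,\sigma\sqrt{\log_{((L-1)/2)}\gamma}.
\]
\end{corollary}
\begin{IEEEproof}
The derivation of \eqref{eq:low} does not use the assumption that the code is good, and it applies to the $\frac{L+1}2$ possible values of $\tau$. Lemma~\ref{lem:lad} with $\frac{L+1}2$ points gives $\E\tau\ge n+(1-o(1))\sigma\sqrt{\log_{((L-1)/2)}\gamma}$. By \eqref{eq:up}, $\NS\le n+O(\sigma\sqrt{\log_{(L-1)}\gamma})$, and the last term is of smaller order.
\end{IEEEproof}

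In this range, then, no tuning of the phase lengths keeps the code of \cite{cyk} ahead of stop feedback. This asymptotic statement does not conflict with the short-blocklength gains reported there. For $\epsilon=10^{-10}$ and $n\le400$, for example, $\gamma\approx23$ exceeds $\sqrt n$.

\section{Conclusion}
For the BSC and a fixed $L\ge3$, we have compared optimal codes that have the same number of feedback opportunities and differ only in what they may feed back. When $\log n\le\log\frac1\epsilon\le n^{1/4}$, all of the bursts together save only $o(\log n)$ channel uses over stop feedback. A single veto, based on the first burst alone, collects a fraction $1-o(1)$ of that saving. For $\log\frac1\epsilon=n^\alpha$, the growth of the saving changes at $\alpha=\frac14$ and again at $\alpha=\frac12$.

We have not determined the constant in Theorem~\ref{thm:main}(b). The theorem also leaves out error probabilities above $1/n$ and a window of polylogarithmic width around $\log\frac1\epsilon=\sqrt n$. An extension to other channels would require a substitute for the Hamming spheres used in Theorem~\ref{thm:conv}.

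\end{document}
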